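# How many tasks make the implicit bias of continual learning arbitrary?

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradient descent takes one step on each of $k$ tasks, backward error analysis produces a conflict term, which is a sum of Lie brackets of task gradients. We ask how many tasks it takes for this term to be arbitrary. With $n\ge3$ parameters and losses in any non-integer Hölder class above $C^2$, the answer is the least odd integer $\kappa(n)\ge p_+(n)$. Here $p_+(n)$ is the number of positive definite quadratic measurements needed for phase retrieval in $\mathbb R^n$. With $\kappa(n)$ tasks, every small perturbation of a gradient step is exactly one pass over the tasks, with curvature bounds independent of the learning rate. With fewer, a generic bias cannot be produced on any open set. Counting unknowns suggests about $n$ tasks, and this is correct for analytic germs. But $\kappa(n)=2n-O(\log n)$, and the obstruction comes from the topology of real projective space.

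## 1 Introduction

Backward error analysis (BEA) describes a discrete optimizer by a modified differential equation, whose correction terms are read as implicit biases. For gradient descent, and for SGD averaged over batch orders, the first correction is the gradient of a flatness penalty [1, 2]. Dherin [3] found that consecutive steps on two different tasks add a *conflict term*, the Lie bracket of the two gradients, which can work against this penalty. The bracket has since been used to predict the effect of data order [4, 5] and to detect forgetting [6]. These works compute it for given tasks. We ask the inverse question: **which vector fields can the conflict term be, and how many tasks does it take before it can be anything?**

The closest results come from control theory. Ballantine [7] factored matrices of positive determinant into five positive definite ones. Abdelgalil and Georgiou wrote smooth vector fields on manifolds as combinations of boundedly many brackets of gradients [8]. They then factored diffeomorphisms isotopic to the identity into finitely many optimal transport maps [9]. To our knowledge, the least number of brackets or factors in these nonlinear problems has not been identified.

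**Our contribution:** We determine these numbers in Euclidean space, when the losses must have the regularity that the target naturally calls for.

- Every loss can be split into $k$ tasks with any prescribed conflict term, up to a gradient, if and only if $k\ge\kappa(n)$. The same threshold decides whether one pass can equal any update rule $\theta-h\nabla L+h^2V$ exactly, with bounds uniform in $h$ (Theorems 3.4, 3.5 and 4.3).
- The least number of brackets of gradients that represents every field up to a gradient is $(\kappa(n)-1)/2$ (Corollary 4.4).
- At a fixed learning rate, compositions of $k$ gradient steps contain an open set of maps if $k\ge p_+(n)$, and are nowhere dense otherwise. For analytic germs the threshold is $n$ (Theorems 5.1 and 5.2).

Several tools are borrowed. The link between symmetric bilinear maps and projective spaces is Hopf's [10]. Our fixed-point argument avoids a loss of derivatives in the spirit of Günther [16]. Our lower bound uses point derivations on Hölder algebras, a notion studied by Sherbert [17]. A related use of topology to count the unknowns of an elliptic system appears in [19].

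## 2 Background on backward error analysis and phase retrieval

Throughout, $n\ge3$ and $s=r+\alpha$, with an integer $r\ge1$ and $0<\alpha<1$. A *loss* is a function on $\mathbb R^n$ that is locally of class $C^{s+1}$. For $r=1$ this means that its Hessian is Hölder continuous. We write $Dw$ for the Jacobian of a field $w$, and $\operatorname{curl}w=Dw-Dw^T$. The Lie bracket of two fields is $[F,G]=DG\,F-DF\,G$, and $[A,B]=AB-BA$ for matrices.

**The conflict term.** Given losses $L_1,\dots,L_k$, put $g_j=\nabla L_j$ and $H_j=\nabla^2L_j$. The *epoch map* is $E_h=\Phi_k\circ\cdots\circ\Phi_1$, where $\Phi_j=\mathrm{id}-hg_j$. Taylor expansion gives

$$E_h=\mathrm{id}-h\sum_jg_j+h^2\sum_{i<j}H_jg_i+O(h^{2+\alpha}),\tag{1}$$

locally uniformly, with a constant controlled by local $C^{2+\alpha}$ bounds on the losses. As in [2, 3], the modified equation to first order is

$$\dot\theta=-\nabla\Big(\sum_jL_j+\frac h4\sum_j|g_j|^2\Big)+h\,\mathcal C,\qquad \mathcal C=\frac12\sum_{i<j}[g_i,g_j].$$

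The gradient part of $\mathcal C$ can be absorbed into the modified loss. The rest is recorded by its curl, in which third derivatives cancel:

$$\operatorname{curl}\mathcal C=\Omega(H_1,\dots,H_k):=\sum_{i<j}[H_j,H_i].\tag{2}$$

For $C^2$ losses, (2) holds in distributions, by mollification. Thus $\operatorname{curl}\mathcal C$ is of class $C^{s-1}$, and the natural targets for $\mathcal C$, modulo gradients, are fields of class $C^s$.

Let $\sigma$ be the skew matrix with entries $\sigma_{ij}=\operatorname{sign}(j-i)$. The differential of $\Omega$ is

$$D\Omega(H)\dot H=\sum_j[\dot H_j,K_j],\qquad K_j=\sum_i\sigma_{ij}H_i.\tag{3}$$

In even size $\sigma$ is invertible. Indeed, if $\sigma x=0$, subtracting consecutive rows gives $x_i+x_{i+1}=0$, and the first row then gives $x_2=0$.

**Definition 2.1.** Symmetric matrices $N_1,\dots,N_k$ form a *nonsingular family* if $N_1\xi,\dots,N_k\xi$ span $\mathbb R^n$ for every $\xi\ne0$. Let $p_+(n)$ be the least size of a nonsingular family of positive definite matrices. Let $\kappa(n)$ be the least odd integer that is at least $p_+(n)$.

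Nonsingularity is an open condition and depends only on the linear span of the family. It holds exactly when the numbers $\xi^TN_j\xi$ determine $\xi$ up to sign, which is the phase retrieval property [11, Theorem 2.1]. The notation $p_+$ is from [12]. By congruence, $p_+(n)$ is also the least dimension of a nonsingular space of symmetric matrices containing $I$, since such a space has a positive definite basis.

We use the following known bounds.

- $p_+(n)\le2n-1$. Take the matrices $vv^T$ for $2n-1$ vectors in general position [13]. Their sum is positive definite.
- $p_+(n)\ge n+2$. A nonsingular family $(I,B_1,\dots,B_{k-1})$ embeds $\mathbb{RP}^{n-1}$ in $\mathbb R^{k-1}$, and $\mathbb{RP}^{n-1}$ does not embed in $\mathbb R^n$ for $n\ge3$ [10].
- Every nonsingular family has at least $2n-O(\log n)$ members. It has at least $2n-\delta$ members when $n=2^a+\delta$, with $a\ge1$ and $\delta\in\{1,2\}$ [11].

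Hence $\kappa(n)=2n-O(\log n)$, and $\kappa(n)=2n-1$ for $n=2^a+1$ and $n=2^a+2$.

**Function space.** Let $X$ be the Banach space of fields on $\mathbb R^n$ with finite norm $\|w\|=\|w\|_{C^s}+\|w\|_{L^2}$, normalized so that $\sup|Dw|\le\|w\|$. Let $\mathbb P$ be the $L^2$ projection onto divergence-free fields, so that $\operatorname{curl}\mathbb Pw=\operatorname{curl}w$. We need two standard facts.

First, a Fourier multiplier that is homogeneous of degree zero and smooth away from the origin is bounded on $X$. Its norm is controlled by finitely many derivatives of the symbol on the unit sphere. Second,

$$\|\mathbb Pw\|\le C\big(\|w\|_{L^2}+\|\operatorname{curl}w\|_{C^{s-1}}\big).\tag{4}$$

Both follow from the Littlewood–Paley description of non-integer Hölder spaces [15, Chapter 2], with the $L^2$ norm controlling low frequencies. For (4), write $\mathbb P=\Delta^{-1}\operatorname{div}\operatorname{curl}$.

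## 3 Realizable implicit biases with many tasks

There are two natural senses in which the bias of $k$ tasks can be arbitrary.

**Definition 3.1.** We say that $k$ tasks are *universal for the conflict term* if, whenever $\nabla L,V\in X$, there are losses $L_1,\dots,L_k$ with sum $L$ such that $\mathcal C-V$ is a gradient.

We say that $k$ tasks are *universal for epochs* if there are constants $c,C>0$ with the following property. Whenever $\nabla L,V\in X$, $R=\|\nabla L\|+\|V\|^{1/2}$, $h>0$ and $hR\le c$, there are losses satisfying

$$E_h=\mathrm{id}-h\nabla L+h^2V\ \text{ on }\mathbb R^n,\qquad |\nabla L_j(0)|+\|\nabla^2L_j\|_{C^{s-1}}\le CR.\tag{5}$$

We will construct the losses as perturbations of quadratic tasks. These quadratic tasks must have zero total conflict while their Hessians, together with $I$, remain nonsingular. The first lemma shows that this costs no extra tasks.

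**Lemma 3.2.** *If $2m+1\ge p_+(n)$, there are symmetric matrices $A_1,\dots,A_{2m}$ such that $(I,A_1,\dots,A_{2m})$ is nonsingular and $\Omega(A_1,\dots,A_{2m})=0$.*

*Proof.* For a tuple $B$ of $2m$ symmetric matrices, define the linear map

$$\Gamma_B:\mathrm{Skew}(2m)\to\mathrm{Skew}(n),\qquad\Gamma_B\omega=\sum_{i<j}\omega_{ij}[B_i,B_j].$$

We first find one tuple $B^0$ for which this map is onto and has an invertible matrix in its kernel.

Choose vectors $v_1,\dots,v_{2m}$, any $n$ of them independent, such that $v_i\perp v_j$ exactly when $\{i,j\}$ is one of the pairs $\{2a-1,2a\}$. This can be done one pair at a time. Choose $v_{2a-1}$ outside finitely many proper subspaces, including the normal lines of the hyperplanes spanned by earlier vectors. Then choose $v_{2a}$ outside finitely many proper subspaces of $v_{2a-1}^\perp$.

For $B_j^0=v_jv_j^T$ we have $[B_i^0,B_j^0]=\langle v_i,v_j\rangle\,v_i\wedge v_j$, where $u\wedge v=uv^T-vu^T$. So the standard symplectic matrix $\omega^0$, supported on the pairs, lies in the kernel. The image contains $v_i\wedge v_j$ whenever $\{i,j\}$ is not a pair. Suppose that $\{i,j\}$ is a pair. Since $2m\ge n+1$, the vector $v_j$ is a combination of $v_i$ and $n-1$ vectors outside the pair, so $v_i\wedge v_j$ lies in the image too. Hence $\Gamma_{B^0}$ is onto.

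Now set

$$\omega(B)=\det(\Gamma_B\Gamma_B^*)\,\omega^0-\Gamma_B^*\operatorname{adj}(\Gamma_B\Gamma_B^*)\,\Gamma_B\omega^0.$$

This matrix is polynomial in $B$, lies in $\ker\Gamma_B$, and is invertible at $B^0$. It is therefore invertible for a dense set of tuples. The tuples with $(I,B)$ nonsingular form a nonempty open set, so some $B$ has both properties.

All invertible skew matrices of the same size are congruent. Write $\omega(B)=T^T\sigma T$ with $T$ invertible, and put $A_a=\sum_iT_{ai}B_i$. The span is unchanged, and $\Omega(A)=-\Gamma_A\sigma=-\Gamma_B\omega(B)=0$. ∎

A nonsingular family $(N_j)$ lets us decompose any field into gradients. The matrix $\Sigma(\xi)=\sum_jN_j\xi\xi^TN_j$ is positive definite for $\xi\ne0$. Let $U_j$ be the multiplier with symbol $\xi\xi^TN_j\Sigma(\xi)^{-1}$. Then

$$U_j:X\to X\text{ is bounded},\qquad\operatorname{curl}U_jw=0,\qquad\sum_jN_jU_j=\mathrm{Id}.\tag{6}$$

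The bounds are locally uniform in the family.

Call matrices $P_0=I,P_1,\dots,P_k$ a *chain* if every $G_j=P_{j-1}^TP_j$ is symmetric positive definite. Equivalently, every $S_j=P_jP_{j-1}^{-1}$ is symmetric positive definite. We write $M_j=G_j^{-1}$. Any positive definite matrices $M_j$ arise in this way, by setting $P_j=P_{j-1}^{-T}M_j^{-1}$.

**Lemma 3.3.** *For every $b\ge1$ there is $\delta=\delta(n,s,k,b)>0$ with the following property. Let $0<\varepsilon\le1$, and take a chain with $|G_j|,|M_j|\le b$. Suppose that linear operators $T_j$ on $X$ have curl-free values and satisfy $\sum_jM_jT_j=\mathrm{Id}$ and $\|T_j\|\le b/\varepsilon$. Let*

$$f=M_1g+v,\qquad\operatorname{curl}g=0,\qquad\|g\|\le\delta\varepsilon,\qquad\|v\|\le\delta\varepsilon^2.$$

*Then there are fields $y_0=0,y_1,\dots,y_k=f$ with $\|y_j\|\le\varepsilon/2$ such that the maps $x_j=P_j(\mathrm{id}+y_j)$ are diffeomorphisms and every $x_j\circ x_{j-1}^{-1}$ is a gradient.*

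*Proof.* The bound $|Dy_j|\le1/2$ makes $x_j$ a diffeomorphism. The map $x_j\circ x_{j-1}^{-1}$ is a gradient exactly when

$$Dx_{j-1}^TDx_j=(I+Dy_{j-1})^TG_j(I+Dy_j)\quad\text{is symmetric}.\tag{7}$$

Define $Q_j(y)=\mathbb P(Dy_{j-1}^TG_jy_j)$. Second derivatives cancel in its curl:

$$\operatorname{curl}Q_j=Dy_{j-1}^TG_jDy_j-Dy_j^TG_jDy_{j-1}.$$

By (4), $Q_j$ is therefore a bounded bilinear map $X\times X\to X$. Moreover, (7) is equivalent to

$$\operatorname{curl}\big(G_j(y_j-y_{j-1})+Q_j(y)\big)=0.\tag{8}$$

For $y=(y_1,\dots,y_k)\in X^k$, put $w=v+\sum_iM_iQ_i(y)$ and

$$y_j'=M_1g+\sum_{i\le j}M_i\big(T_iw-Q_i(y)\big),\qquad1\le j\le k.$$

Then $y_k'=f$. On the ball $\max_j\|y_j\|\le\rho\varepsilon$, we have $\|y_j'\|\le C(\delta+\rho^2)\varepsilon$, and the map $y\mapsto y'$ has Lipschitz constant at most $C\rho$. Here $C\ge1$ depends only on $n,s,k,b$. With $\rho=1/(2C)$ and $\delta=\rho/(2C)$, this map is a contraction of the ball.

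At its fixed point, the field inside the curl in (8) equals $T_jw$ for $j>1$, and $T_1w+g$ for $j=1$. These fields are curl-free. ∎

**Theorem 3.4.** *If $k\ge\kappa(n)$, then $k$ tasks are universal for epochs.*

*Proof.* Extra losses can be set to zero, so assume $k=2m+1=\kappa(n)$. Take $A=(A_1,\dots,A_{2m})$ from Lemma 3.2, and put $A_k=-\sum_{j<k}A_j$.

*A chain that returns to the identity.* For symmetric matrices $B_j$, let $\Pi=(I-\varepsilon B_{2m})\cdots(I-\varepsilon B_1)$. The expression $\varepsilon^{-2}(\Pi-\Pi^T)$ is polynomial in $(\varepsilon,B)$ and equals $\Omega(B)$ at $\varepsilon=0$.

We claim that $D\Omega(A)$ maps onto $\mathrm{Skew}(n)$. Let a skew matrix $Z$ be orthogonal to its image. By (3), each symmetric matrix $[K_j,Z]$ is orthogonal to all symmetric matrices, so it vanishes. Since $\sigma$ is invertible, $Z$ commutes with every $A_j$. Thus $ZA_j$ is skew, and $Z\xi$ is orthogonal to $\xi$ and to every $A_j\xi$. Nonsingularity gives $Z=0$.

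The implicit function theorem now gives a smooth curve $B(\varepsilon)$, with $B(0)=A$, along which $\Pi$ is symmetric. Put $S_j=I-\varepsilon B_j(\varepsilon)$ for $j<k$, and $S_k=\Pi^{-1}$. For small $\varepsilon>0$, the products $P_j=S_j\cdots S_1$ form a chain with

$$P_k=I,\qquad S_j=I-\varepsilon A_j+O(\varepsilon^2),\qquad M_j=I+\varepsilon\Big(A_j+2\sum_{i<j}A_i\Big)+O(\varepsilon^2).$$

*The operators $T_j$.* Let $N_1=M_1$, and $N_j=(M_j-M_{j-1})/\varepsilon$ for $j\ge2$. As $\varepsilon\to0$, this family tends to

$$(I,\ A_1+A_2,\ A_2+A_3,\ \dots,\ A_{k-1}+A_k).$$

The span of the limit contains $\sum_{a=1}^m(A_{2a}+A_{2a+1})=-A_1$, and hence every $A_j$. So the limit is nonsingular, and the operators $U_j$ of (6) are bounded uniformly for small $\varepsilon$. Put $U_{k+1}=0$ and

$$T_1=U_1-U_2/\varepsilon,\qquad T_j=(U_j-U_{j+1})/\varepsilon\quad(j\ge2).$$

Then $\sum_jM_jT_j=\mathrm{Id}$, and Lemma 3.3 applies with $b$ independent of $\varepsilon$.

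*The losses.* We may assume $R>0$. Take $\varepsilon=KhR$ with a large constant $K$, and set

$$g=-h\nabla L,\qquad v=h(M_1-I)\nabla L+h^2V.$$

Then $\|g\|\le\varepsilon/K$ and $\|v\|\le(C/K+1/K^2)\varepsilon^2$. Fix $K$ large enough for Lemma 3.3, and then fix $c$ so that $\varepsilon\le Kc$ is small. We obtain diffeomorphisms $x_j$ with

$$x_0=\mathrm{id},\qquad x_k=\mathrm{id}-h\nabla L+h^2V,\qquad|x_j(0)|+\|Dx_j-I\|_{C^{s-1}}\le C\varepsilon.$$

Each $\Phi_j=x_j\circ x_{j-1}^{-1}$ is a gradient, so it has the form $\mathrm{id}-h\nabla L_j$. Its Jacobian satisfies

$$D\Phi_j-I=\big((Dx_j-Dx_{j-1})Dx_{j-1}^{-1}\big)\circ x_{j-1}^{-1}.$$

The usual Hölder estimates for inverses and compositions give $|\Phi_j(0)|+\|D\Phi_j-I\|_{C^{s-1}}\le C\varepsilon$. Dividing by $h$ proves (5). ∎

**Theorem 3.5.** *If $k$ tasks are universal for epochs, then they are universal for the conflict term.*

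*Proof.* Fix $L$ and $V$. Let $L_j^h$ satisfy (5), normalized by $L_j^h(0)=0$. By Arzelà–Ascoli, along a sequence $h\to0$ these converge in $C^2_{\mathrm{loc}}$ to losses $L_j$ with the same bounds. Comparing (5) with (1) gives

$$\frac1h\nabla\Big(\sum_jL_j^h-L\Big)=\sum_{i<j}H_j^hg_i^h-V+O(h^\alpha)$$

locally uniformly. Hence $\sum_jL_j=L$ after adjusting a constant. The field $\sum_{i<j}H_jg_i-V$ is a locally uniform limit of gradients, so it is a gradient. Finally,

$$\mathcal C=\sum_{i<j}H_jg_i-\frac12\sum_{i<j}\nabla\langle g_i,g_j\rangle.\qquad∎$$

**Interpretation:** With $\kappa(n)\le2n-1$ tasks, the non-gradient part of the modified equation can be prescribed freely, whatever the total loss. In Theorem 3.4 the whole correction $V$ is prescribed, with no remainder. There the losses depend on $h$, and their gradients sum to $\nabla L+O(h)$ locally. Their curvature stays bounded as $h\to0$, so the construction lies within the regime that BEA describes.

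**Remark 3.6.** If $L$ and $V$ are smooth and compactly supported, the losses in Theorem 3.4 are smooth. The argument follows Ebin and Marsden [18]. The fixed point depends smoothly on $(g,v)$, and the construction commutes with translations. So $a\mapsto y_j(\cdot+a)$ is smooth into $X$, and evaluation at the origin shows that $y_j$ is smooth.

## 4 Unrealizable implicit biases with few tasks

We now show that too few tasks always miss some high-frequency plane wave. The missing wave depends on the tasks and on the point, so we test all waves at once.

Fix a dense sequence $(\xi_l,\eta_l)$ in $S^{n-1}\times S^{n-1}$, and put $\lambda_l=2^l$. Fix a smooth function $\chi$ supported in the unit ball, with integral one. At a point $p$, define

$$J_l(f)=\int f(\theta)\,\chi_l(\theta)\,e^{-\mathrm i\lambda_l\xi_l\cdot\theta}\,d\theta,\qquad\chi_l(\theta)=l^n\chi(l(\theta-p)).$$

We apply $J_l$ entrywise to vectors and matrices. For large $l$, it depends only on the germ of $f$ at $p$.

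**Lemma 4.1.** *Let $t>0$ be non-integer, and let $f,g\in C^t(\mathbb R^n)$. As $l\to\infty$:*

1. $|J_l(f)|\le C\lambda_l^{-t}\|f\|_{C^t}$.
2. $J_l(fg)=f(p)J_l(g)+g(p)J_l(f)+o(\lambda_l^{-t})$.
3. *If $f\in C^{t+1}$, then* $J_l(\nabla f)=\mathrm i\lambda_lJ_l(f)\,\xi_l+o(\lambda_l^{-t})$.

*Proof.* Choose a Schwartz function $\varphi$ whose Fourier transform equals one near the origin and is supported in the ball of radius $1/4$. Put $\varphi_l=\lambda_l^n\varphi(\lambda_l\,\cdot)$ and $f^l=f*\varphi_l$. For every $N$,

$$\|f-f^l\|_\infty\le C\lambda_l^{-t}\|f\|_{C^t},\qquad\|\chi_l-\chi_l*\varphi_l\|_{L^1}\le C_N(l/\lambda_l)^N.$$

Suppose that $u$ is bounded and has spectrum in the ball of radius $\lambda_l/2$. The Fourier transform of $u\,(\chi_l*\varphi_l)$ then vanishes at $\lambda_l\xi_l$. Therefore

$$|J_l(u)|\le C_N\|u\|_\infty(l/\lambda_l)^N.\tag{9}$$

Writing $f=f^l+(f-f^l)$ proves (1).

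By (9), constants contribute $o(\lambda_l^{-t})$. So for (2) we may assume $f(p)=g(p)=0$. Write

$$fg=f^lg^l+f(g-g^l)+(f-f^l)g^l.$$

Estimate (9) handles the first term. The other two are $o(\lambda_l^{-t})$ on the support of $\chi_l$, because $f$ and $g^l$ tend to zero uniformly there.

For (3), integrate by parts. The error term has $\nabla\chi_l$ in place of $\chi_l$. The proof of (1), with exponent $t+1$, bounds it by $O(l\lambda_l^{-t-1})$. ∎

Call a $C^s$ field $V$ *rich at $p$* if $\liminf_l\lambda_l^s|\eta_l\cdot J_l(V)|>0$. Consider the Weierstrass-type field

$$W(\theta)=e^{-|\theta|^2}\sum_{l\ge1}2^{-ls}\cos(2^l\xi_l\cdot\theta)\,\eta_l.\tag{10}$$

It belongs to $X$ because $s$ is not an integer.

**Lemma 4.2.** *The field $W$ is rich at every point. For each $p$, the fields rich at $p$ form an open dense subset of $X$. The same holds in $C^s(\bar B,\mathbb R^n)$ for a ball $B$ containing $p$.*

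*Proof.* Insert arbitrary signs $\varsigma_l$ in the sum (10), and call the result $W_\varsigma$. Every frequency $\pm\lambda_j\xi_j$ in the sum, other than $\lambda_l\xi_l$ itself, is at distance at least $\lambda_l/2$ from $\lambda_l\xi_l$. The rapid decay of $\hat\chi$ and Lemma 4.1(2) give

$$\lambda_l^sJ_l(W_\varsigma)=\tfrac12\varsigma_le^{-|p|^2}\eta_l+o(1).$$

In particular, $W$ is rich at $p$. Openness follows from Lemma 4.1(1). Given $V$, choose $\varsigma_l$ so that $\varsigma_l\operatorname{Re}(\eta_l\cdot J_l(V))\ge0$. Then $V+\tau W_\varsigma$ is rich at $p$ for every $\tau>0$, which proves density. ∎

**Theorem 4.3.** *Let $V$ be rich at $p$. If $q<\kappa(n)-1$, no $q$ losses make $\mathcal C-V$ a gradient near $p$. If $k<\kappa(n)$, no $k$ losses with sum zero do so. Consequently,*

$$k\text{ tasks are universal for the conflict term}\iff k\text{ tasks are universal for epochs}\iff k\ge\kappa(n).$$

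*Below these thresholds, the field $W$ and a residual set of fields in $X$ cannot be realized on any nonempty open set.*

*Proof.* Suppose that $q<\kappa(n)-1$ and that $\mathcal C-V$ is a gradient near $p$. By (2),

$$\operatorname{curl}V=\Omega(H_1,\dots,H_q)\quad\text{near }p.$$

Two applications of Lemma 4.1(3) give

$$\lambda_l^{s-1}J_l(H_j)=c_{j,l}\,\xi_l\xi_l^T+o(1),\qquad c_{j,l}=-\lambda_l^{s+1}J_l(L_j).$$

By Lemma 4.1(1), the scalars $c_{j,l}$ and the vectors $u_l=\mathrm i\lambda_l^sJ_l(V)$ are bounded. Apply $\lambda_l^{s-1}J_l$ to the curl equation. Lemma 4.1(2) linearizes its right side at $p$, so formula (3) gives

$$u_l\xi_l^T-\xi_lu_l^T=\sum_jc_{j,l}\,[\xi_l\xi_l^T,K_j]+o(1),\qquad K_j=\sum_i\sigma_{ij}H_i(p).\tag{11}$$

A skew matrix has even rank. Hence $I,K_1,\dots,K_q$ span a space of dimension at most $2\lfloor q/2\rfloor+1$. This number is odd and less than $\kappa(n)$, so it is less than $p_+(n)$. The family is therefore singular, and there are unit vectors $\xi,\eta$ with

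$$\eta\cdot\xi=0,\qquad\eta^TK_j\xi=0\quad\text{for all }j.$$

Pass to a subsequence along which $(\xi_l,\eta_l)\to(\xi,\eta)$. Multiply (11) by $\eta^T$ on the left and by $\xi$ on the right. The right side tends to zero, and the left side is $\eta_l\cdot u_l+o(1)$. This contradicts richness.

If $L_1+\dots+L_k=0$, then $\sum_{i<k}[g_i,g_k]=0$. So the conflict term equals that of the first $k-1$ losses, and the second assertion follows from the first.

The equivalences now follow from Theorems 3.4 and 3.5. For the last assertion, use Lemma 4.2 and intersect the open dense sets over $p\in\mathbb Q^n$. ∎

**Corollary 4.4.** *If the total loss is unconstrained, exactly $\kappa(n)-1$ tasks are needed to realize every $V\in X$ as a conflict term up to a gradient. Equivalently, every $V\in X$ can be written as*

$$V=\nabla\psi+\sum_{a=1}^m[\nabla u_a,\nabla v_a],$$

*with losses $u_a,v_a$ and $\psi\in C^1$, if and only if $m\ge(\kappa(n)-1)/2$.*

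*Proof.* For sufficiency, apply Theorems 3.4 and 3.5 with $k=\kappa(n)$ and $L=0$, and drop the last task. Necessity is Theorem 4.3. In size $2m$, the matrix $\sigma$ is congruent to the standard symplectic matrix. So an invertible linear change of the losses turns a conflict term into a sum of $m$ brackets, and conversely. ∎

**Interpretation:** A wave with frequency direction $\xi$ can enter a Hessian only through the matrix $\xi\xi^T$. Its effect on the conflict term is then confined, to leading order, to the span of $\xi$ and the vectors $K_j\xi$. This span must be all of $\mathbb R^n$ for every $\xi$, which is exactly the phase retrieval condition.

**Remark 4.5.** *Smooth targets do not remove the obstruction.* For $k<\kappa(n)$, the bound (5) fails even if it is required only for $L=0$ and smooth compactly supported $V$. Otherwise, approximate $W$ locally uniformly by such fields, bounded in $X$, while letting $h\to0$. The proof of Theorem 3.5 would then realize $W$.

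*Spare parameters do not remove it either.* Suppose that the target fields depend on, and act on, only the first $d\ge3$ coordinates. The threshold for the conflict term is then $\kappa(d)$, however large $n$ is. For sufficiency, use losses that depend only on those coordinates. For necessity, take $\xi_l,\eta_l\in\mathbb R^d$ and apply the definition of $p_+(d)$ to the upper-left $d\times d$ blocks of the $K_j$.

## 5 Realizable epochs at a fixed learning rate

We now fix $h>0$ and drop the uniform bounds. Call a step *stable* if $h\nabla^2L_j\prec I$, so that it is the gradient of a convex function with positive definite Hessian. For a ball $B$, let $\mathcal E_k\subset C^s(\bar B,\mathbb R^n)$ be the set of restrictions of epoch maps with $k$ stable steps.

**Theorem 5.1.** *The set $\mathcal E_k$ has nonempty interior if $k\ge p_+(n)$. It is nowhere dense if $k<p_+(n)$.*

*Proof.* If $k\ge p_+(n)$, choose a chain whose family $(M_j)$ is nonsingular. Apply Lemma 3.3 with $g=0$, the operators (6), and a small fixed $\varepsilon$. Every map $P_k(\mathrm{id}+f)$ with $\|f\|$ small is then an epoch map. Its steps are stable, because their Jacobians are congruent to the matrices (7), which are $G_j+O(\varepsilon)$. A bounded extension operator from $C^s(\bar B,\mathbb R^n)$ to $X$ shows that the linear map $P_k$ is interior to $\mathcal E_k$.

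Now let $k<p_+(n)$, $F\in\mathcal E_k$ and $p\in B$. Write $x_j=\Phi_j\circ\cdots\circ\Phi_1$, with $x_0=\mathrm{id}$. The matrices $P_j=Dx_j(p)$ form a chain, and each $Dx_{j-1}^TDx_j$ is symmetric.

The vectors $a_{j,l}=\mathrm i\lambda_l^sP_j^{-1}J_l(x_j)$ are bounded, and $a_{0,l}\to0$ because $x_0$ is smooth. By Lemma 4.1,

$$\lambda_l^{s-1}J_l(Dx_{j-1}^TDx_j)=\xi_l(G_ja_{j-1,l})^T+G_ja_{j,l}\,\xi_l^T+o(1).$$

The left side is symmetric, so $G_j(a_{j,l}-a_{j-1,l})\wedge\xi_l\to0$. Summing over $j$ gives

$$a_{k,l}=\sum_jc_{j,l}M_j\xi_l+o(1)$$

with bounded scalars $c_{j,l}$.

Since $k<p_+(n)$, there are unit vectors $\xi,\zeta$ with $\zeta^TM_j\xi=0$ for all $j$. Let $\eta$ be the unit vector in the direction of $P_k^{-T}\zeta$. Along a subsequence with $(\xi_l,\eta_l)\to(\xi,\eta)$, we get $\lambda_l^s\,\eta_l\cdot J_l(F)\to0$. Thus $\mathcal E_k$ misses the open dense set of maps that are rich at $p$. ∎

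For example, $p_+(4)=6$ by [11, 14], while $\kappa(4)=7$. With four parameters, six tasks produce an open set of update rules, but seven are needed for (5).

For analytic germs, it is enough that the vectors $M_j\xi$ span $\mathbb R^n$ for a single $\xi$. This lowers the threshold to the one predicted by counting unknowns.

**Theorem 5.2.** *If $k\ge n$, there is a nonempty open set $\mathcal U$ of matrices with the following property. Every real analytic map $F$ with $DF(0)\in\mathcal U$ agrees near $0$ with a composition of $k$ stable steps on locally defined analytic losses. If $k<n$, every matrix is the Jacobian at $0$ of a polynomial map that does not agree near $0$ with any composition of $k$ steps on smooth losses.*

*Proof.* Let $k\ge n$. Consider the chains for which $M_1e_n,\dots,M_ke_n$ span $\mathbb R^n$. They form a nonempty open set in the variables $S_j$. Let $\mathcal U$ be the set of their endpoints $P_k$.

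The endpoint map has differential

$$P_k^{-1}\dot P_k=\sum_jM_jP_{j-1}^T\dot S_jP_{j-1}.$$

If $Z$ is orthogonal to all such matrices, then every $M_jZ$ is skew. So $Z\xi$ is orthogonal to every $M_j\xi$. This forces $Z\xi=0$ for $\xi$ near $e_n$, and hence $Z=0$. The endpoint map is therefore a submersion, and $\mathcal U$ is open.

Fix such a chain with $P_k=DF(0)$, and put $x_0=\mathrm{id}$ and $x_k=F$. We follow the induction used for the Janet–Cartan theorem [20]. For $d=1,\dots,n$, we construct $x_1,\dots,x_{k-1}$ near $0$ on the coordinate subspace $\mathbb R^d$, so that for $a,b\le d$,

$$\partial_ax_j(0)=P_je_a,\qquad\omega^j_{ab}:=\partial_ax_{j-1}\cdot\partial_bx_j-\partial_bx_{j-1}\cdot\partial_ax_j=0\quad(1\le j\le k).$$

For $d=1$, linear maps suffice.

To pass from $d-1$ to $d$, consider the equations $\omega^j_{ad}=0$ for $a<d$. They are affine in the unknowns $z_j=\partial_dx_j$, $0<j<k$, and at the origin they are solved by $z_j=P_je_d$. We claim that their linear part is onto there. A linear relation among them is given by vectors $\zeta_1,\dots,\zeta_k\in\mathbb R^{d-1}$ satisfying

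$$P_{j-1}\zeta_j=P_{j+1}\zeta_{j+1}\qquad(0<j<k).$$

Multiplying by $P_j^T$ shows that $\eta=G_j\zeta_j$ does not depend on $j$. Since $\eta\cdot M_je_n=\zeta_j\cdot e_n=0$ for all $j$, we get $\eta=0$. This proves the claim.

The implicit function theorem now gives a solution $(z_j)$ as an analytic function of $\theta$ and the derivatives $\partial_ax_i$ with $a<d$. The Cauchy–Kovalevskaya theorem extends the $x_j$ to $\mathbb R^d$. Each two-form $\omega^j$ is closed, so $\omega^j_{ad}=0$ implies $\partial_d\omega^j_{ab}=0$ for $a,b<d$. The remaining equations therefore persist.

At $d=n$, the maps $x_j\circ x_{j-1}^{-1}$ have symmetric Jacobians, equal to $S_j$ at the base points. They are the required stable steps.

Finally, let $k<n$. The $N$-jet of an epoch map is a polynomial function of the $(N+1)$-jets of its losses at the successive iterates. These jets supply at most $k\binom{n+N+1}{n}$ parameters. The $N$-jets with a prescribed Jacobian form a space of dimension $n\binom{n+N}{n}-n^2$. This is larger for large $N$, so some such jet is not attained. ∎

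## 6 Conclusion

We found the exact number of tasks at which the conflict term of continual learning becomes arbitrary. In every non-integer Hölder class considered, it is the phase retrieval number $p_+(n)$, rounded up to an odd integer. From that number on, one pass of gradient descent can reproduce any small correction to a gradient step. Any general guarantee about its implicit bias must then use more than the smoothness of the losses. Below that number, a generic bias is locally out of reach, even when the losses supply more unknown functions than there are equations.

The results concern general losses and make no claim about a particular architecture. We have not treated integer $s$, or determined the threshold for $C^\infty$ data when no estimate is required. Evaluating $p_+(n)$ in every dimension is a separate problem about bilinear maps. Any improved bound on it gives a corresponding bound on the number of tasks.

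## References

[1] D. Barrett and B. Dherin. Implicit gradient regularization. ICLR, 2021.

[2] S. Smith, B. Dherin, D. Barrett and S. De. On the origin of implicit regularization in stochastic gradient descent. ICLR, 2021.

[3] B. Dherin. Implicit biases in multitask and continual learning from a backward error analysis perspective. arXiv:2311.00235.

[4] A. Rukhovich, A. Podolskiy and I. Piontkovskaya. Commute your domains: trajectory optimality criterion for multi-domain learning. arXiv:2501.15556.

[5] J. Sweeney. The geometry of sequential learning: Lie-bracket prediction of transfer order. arXiv:2606.24993.

[6] E. K. A. Kwapong. Does learning order explain forgetting? The Lie bracket as an early-warning signal for catastrophic forgetting without old data. arXiv:2611.20087.

[7] C. S. Ballantine. Products of positive definite matrices III. *J. Algebra* 10, 1968.

[8] M. Abdelgalil and T. T. Georgiou. The holonomy of optimal mass transport: the smooth case. arXiv:2608.15585.

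[9] M. Abdelgalil and T. T. Georgiou. A Ballantine-type factorization of diffeomorphisms. arXiv:2609.06180.

[10] H. Hopf. Systeme symmetrischer Bilinearformen und euklidische Modelle der projektiven Räume. *Vierteljschr. Naturforsch. Ges. Zürich* 85, 1940.

[11] Y. Wang and Z. Xu. Generalized phase retrieval: measurement number, matrix recovery and beyond. arXiv:1605.08034.

[12] F. Frick. Counterexamples to the Ramos conjecture for two hyperplanes. arXiv:2609.26723.

[13] R. Balan, P. Casazza and D. Edidin. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* 20, 2006.

[14] Z. Xu. The minimal measurement number for low-rank matrices recovery. arXiv:1505.07204.

[15] H. Bahouri, J.-Y. Chemin and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations.* Springer, 2011.

[16] M. Günther. On the perturbation problem associated to isometric embeddings of Riemannian manifolds. *Ann. Global Anal. Geom.* 7, 1989.

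[17] D. R. Sherbert. The structure of ideals and point derivations in Banach algebras of Lipschitz functions. *Trans. Amer. Math. Soc.* 111, 1964.

[18] D. Ebin and J. Marsden. Groups of diffeomorphisms and the motion of an incompressible fluid. *Ann. of Math.* 92, 1970.

[19] Z. Su and W. Zhang. A decomposition lemma in convex integration via classical algebraic geometry. Preprint, 2025.

[20] Q. Han and J.-X. Hong. *Isometric Embedding of Riemannian Manifolds in Euclidean Spaces.* AMS, 2006.
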